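# Permutation Models and Dawid-Skene with Many Classes: The Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $M$-ary labels for $d$ items from $n$ crowd workers, each of whom answers each item with probability $p$. Mallick's permutation-based model orders all items by difficulty. We allow $K$ hidden groups of items, each with its own ordering, and arbitrary confusions among the wrong classes. This covers both his model and the non-adversarial Dawid-Skene model. We show that the minimax margin-weighted error is, up to universal constants,
$$\min\Big\{\frac1{\sqrt{np}},\ \frac1{np}\Big(\log(eK)+\sqrt{\tfrac{nK}{d}\,\big(1+\log\log(eK)\big)}\Big)\Big\}$$
for all $n,d,M$, $K\le d$ and $p\ge 1/n$. For $K=1$ and $d\ge n$ the rate is $1/(np)$, with no logarithm, no dependence on $M$ and no knowledge of the worker ordering. Under Mallick's original loss, we show that the rate in his model is $1/\sqrt{np}$ for every $M\ge3$, which corrects his upper bound. We also give polynomial-time estimators. For $K=1$ and $d\ge n$, they are optimal when the worker ordering is roughly known and lose one logarithm when it is not.

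## 1 Introduction

Labels bought from a crowd are noisy, and the noise depends on both the worker and the item. The Dawid-Skene model [2] lets it depend on the item only through its class. Shah, Balakrishnan and Wainwright [3] replaced this assumption, for binary labels, by orderings of the workers and of the items. Mallick [1] extended their model to $M$ classes. For $d\ge n$ he stated a lower bound of order $1/(np)$ and, when the worker ordering is known, an upper bound of order $\log^{2.5}(d)/(np)$. He left unknown orderings open.

We determine the minimax rate of this problem, and of a much larger family of problems, up to universal constants. The rate is governed by the number $K$ of chains needed to order the items, and the number of classes does not enter. An iterated logarithm in $K$ appears in both the upper and the lower bound.

The choice of loss matters once $M\ge 3$. The model of [1] constrains only the margin between the true class and the most likely wrong class, whereas the loss of [1] involves every wrong class. We show that the upper bound of [1] fails for that loss, and we find the correct rate for both losses.

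Section 2 gives the model and discusses earlier work. Section 3 states the lower bounds, the algorithms and the upper bounds. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Observation Model and Prior Work

### 2.1 Observation Model

Item $l\in[d]$ has true class $x_l\in[M]$, where $M\ge2$. The responses $Y_{kl}$, $k\in[n]$, are independent. We have $Y_{kl}=0$ with probability $1-p$, and $Y_{kl}=m$ with probability $pQ_l(k,m)$. Each row of the $n\times M$ matrix $Q_l$ is a probability vector. Write
$$X_l(k,m)=\mathbb 1\{Y_{kl}=m\},\qquad Z_l=X_l-pQ_l .$$

Define the *gap vectors* and the *margin vector* of item $l$ by
$$g_{lm}(k)=Q_l(k,x_l)-Q_l(k,m),\qquad R_l(k)=\min_{m\ne x_l}g_{lm}(k).$$
As in [1], we always assume that workers are non-adversarial, meaning $g_{lm}\ge0$. Inequalities between vectors are coordinatewise. A *chain* is a totally ordered set of vectors. A set has *width at most $K$* if it is a union of $K$ chains.

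We consider three classes of instances $(x,Q)$.

1. $\mathbb C_K$: the set $\{R_1,\dots,R_d\}$ has width at most $K$. The chains are unknown, and the workers need not be ordered.
2. $\mathbb C_{\rm perm}$, the model of [1]: the instances in $\mathbb C_1$ for which one ordering of the workers makes every $R_l$ nonincreasing.
3. $\mathbb C_{\rm DS}$, the Dawid-Skene model: $Q_l$ depends only on $x_l$.

We have $\mathbb C_{\rm DS}\subset\mathbb C_{\min(M,d)}$. In general $\mathbb C_{\rm DS}\not\subset\mathbb C_{\rm perm}$, since two workers can have margins $(1,0)$ on one class and $(0,1)$ on another.

### 2.2 Loss Function for Estimators

Norms without a subscript are Euclidean. The loss of [1] and the *margin loss* are
$$L_Q=\frac1{nd}\sum_l\|g_{l\hat x_l}\|^2,\qquad L_R=\frac1{nd}\sum_l\|R_l\|^2\,\mathbb 1\{\hat x_l\ne x_l\}.$$
We have $L_R\le L_Q$, with equality when the wrong classes are equally likely. For $M=2$ both are the loss of [3]. The itemwise guarantee in [1, Theorem 2] concerns $\|R_l\|$, so $L_R$ is the loss that it controls.

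To treat both losses together, call $h=(h_{lm})$ a *penalty system* if $0\le h_{lm}\le g_{lm}$ for all $l,m$, and put
$$L_h=\frac1{nd}\sum_l\|h_{l\hat x_l}\|^2 .$$
Taking $h=g$ gives $L_Q$. Taking $h_{lm}=R_l\mathbb 1\{m\ne x_l\}$ gives $L_R$.

### 2.3 Prior Work

One line of work studies the Hamming error in the Dawid-Skene model, including the multi-class case [5, 6]. Binary tasks of several hidden types are studied in [7, 8], where the workers also have types and the aim is to minimise the number of queries.

The closest results concern binary permutation-based models. For $d\ge n$, [3] places the minimax risk between $c/(np)$ and $C\log^2(d)/(np)$. Pilliat [4] attains the optimal rate, up to logarithmic factors, in polynomial time and without knowing the worker ordering. With two classes, the mean response matrix is the margin matrix up to column signs. With three or more, the margins give only lower bounds on differences of means, and the means themselves need not be monotone.

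Several of our devices are borrowed. Selecting an estimate by a family of tests follows minimum-distance estimation [9]. Weighted votes of the top workers come from [3, 1]. Hashing symbols to random signs comes from sketching [10], and thresholding weak estimated weights comes from sparse classification [11]. Controlling posterior overlaps by a second moment is in the spirit of [12]. Our semidefinite program uses the perspective relaxation of a union of convex sets [13], and the use of spectral information about monotone matrices follows [3, 4].

## 3 Main Results

Throughout, $p\in[1/n,1]$ is known, $1\le K\le d$, and $c,C$ denote positive universal constants. Estimators may be randomised. Put
$$\lambda=1+\log\log(eK),\qquad \psi_K=\min\Big\{\frac1{\sqrt{np}},\ \frac1{np}\Big(\log(eK)+\sqrt{\frac{nK\lambda}{d}}\Big)\Big\}.$$

### 3.1 Lower Bound on Minimax Risk

Let $F(\mathbb C,L)=\inf_{\hat x}\sup_{(x,Q)\in\mathbb C}\mathbb E L$.

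**Theorem 1.**

(a) *$F(\mathbb C_K,L_R)\ge c\psi_K$. The instances used have gap vectors of width at most $K$, and they lie in $\mathbb C_{\rm perm}$ when $K=1$.*

(b) *$F(\mathbb C_{\rm DS},L_R)\ge c\min\{(np)^{-1/2},\,(1+\sqrt{nM/d})/(np)\}$.*

(c) *If $M\ge3$, then $F(\mathbb C_{\rm perm},L_Q)\ge c/\sqrt{np}$, even when both orderings are known.*

Part (c) raises the lower bound of [1] from $1/(np)$ to $1/\sqrt{np}$, in the same model and loss. Taking $M=3$, $d=n$ and $p=1$ shows that no estimator satisfies inequality (10) of [1].

### 3.2 Estimation Algorithms

A *test* is a pair $T=(w,\tau)$ with $w\in[0,1]^n$, $\tau>0$ and $p\|w\|^2\le\tau$. It *rejects* the pair $(l,m)$ if class $m$ loses the $w$-weighted vote on item $l$ by at least $\tau/2$:
$$\max_{m'}w^\top X_l(\mathbf e_{m'}-\mathbf e_m)\ge\tau/2 .$$
Given finite families of tests $\mathcal T_i$ with prices $\omega_i>0$, let $\hat z$ solve the linear program
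$$\min_{z\ge0,\ \sum_m z_{lm}=1}\ \sum_i\omega_i\max_{T\in\mathcal T_i}\sum_{l,m}z_{lm}\mathbb 1\{T\text{ rejects }(l,m)\}.\tag{1}$$
Then draw $\hat x_l=m$ with probability $\hat z_{lm}$, independently over $l$. The first two algorithms differ in their choice of families.

**Algorithm A (minimax optimal).** If $\psi_K=(np)^{-1/2}$, return the plurality vote on each item. Otherwise let
$$s_0=A\big(\log(eK)+\sqrt{nK\lambda/d}\big),$$
where $A$ is a large universal constant. A *level* is a number $t\in\{1,2,4,\dots\}$ with $s:=ts_0\le np$. At level $t$, set
$$D=t^{1/8}\sqrt{n/p},\qquad \eta=\frac{s}{8pD},\qquad q=\Big\lceil\frac d{Kt^{3/2}}\Big\rceil,$$
$$\tau=60\log(eKt^2),\qquad B=\min\Big\{1,\frac{s^2}{4096\,\tau pD}\Big\}.$$
Call the level *active* if $s\le pD$. Draw independent uniform signs $\xi_l(m)$ for $l\in[d]$ and $m\in[M]$, and put $\xi_l(0)=0$. Use (1) with the following families.

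1. *Flat.* At every level, the single test $((D/n)\mathbf 1,\ t^{1/4})$, with price $s$.
2. *Sparse.* At every active level with $B<1$, all tests $(w,s/32)$ with $w\in(B/4)\mathbb Z^n$, with price $Ks$.
3. *Learned.* At every active level, the following family, with price $Ks$. For each $S\subset[d]$ of size $q$ and each $a\in\{-2,0,2\}^S$, compute
$$\hat g_k=\frac1{pq}\sum_{l\in S}a_l\,\xi_l(Y_{kl}),\qquad v_k=\min\{(\hat g_k-\eta)_+,B\},\qquad w=\frac{16\tau}{s}\,v .\tag{2}$$
Include $(w,\tau)$ if it is a test, and $(0,\tau)$ otherwise.

**Algorithm B (calibrated workers).** Index the workers in a supplied order, fix $\delta\in(0,1]$, and let $J=\lceil\log_2n\rceil$. Let $\mathcal V$ be the set of nonincreasing vectors with entries in $\{1,2^{-1},\dots,2^{-J}\}$ that are constant on each block $[2^i,2^{i+1})\cap[n]$. Then $|\mathcal V|\le\binom{2J+1}{J}\le4n^2$.

For each $s\in\{1,2,4,\dots\}$ with $s\le np$, use in (1) the family
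$$\{(v/36,\ s/72):v\in\mathcal V,\ p\|v\|^2\le18s\}$$
with price $s$. Finally, let $\tau^*=30\log(8n^3d/\delta)$. If exactly one class of item $l$ survives all these tests with threshold at least $\tau^*$, replace $\hat x_l$ by that class.

**Algorithm C (uncalibrated workers).** Put $N=n+d$. Let $\mathcal M_l$ contain the classes whose vote count on item $l$ is within $N^{3/4}$ of the largest count. In the bipartite graph of answered worker-item pairs, delete the answers at the $\lfloor1/p\rfloor$ vertices of largest degree. This turns $X_l$ into $\tilde X_l$.

For $m\in\mathcal M_l$, introduce variables $z_{lm}\ge0$, $V_{lm}\in\mathbb R^{n\times M}$ and symmetric $W_{lm}\in\mathbb R^{n\times n}$. Minimise $\nu$ subject to
$$\sum_mz_{lm}=1,\qquad \sum_{l,m}W_{lm}\preceq\nu I,\qquad \begin{pmatrix}W_{lm}&V_{lm}\\V_{lm}^\top&z_{lm}I\end{pmatrix}\succeq0,$$
$$(z_{lm}\tilde X_l-V_{lm})(\mathbf e_m-\mathbf e_{m'})\ge0\quad\text{for all }m'\in[M].\tag{3}$$
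Take any feasible point within $1$ of the optimum, and draw the labels independently from $z$.

Algorithms B and C run in time polynomial in $n,d,M$. Algorithm A may take exponential time.

### 3.3 Upper Bounds on Estimation Error

Our main result matches Theorem 1(a).

**Theorem 2.** *For every instance and every penalty system $h$ of width at most $K$, Algorithm A satisfies $\mathbb EL_h\le C\psi_K$. The plurality vote satisfies $\mathbb EL_Q\le\sqrt{2/(np)}$ on every instance.*

Theorems 1 and 2 give the following rates, with constants independent of all parameters.

| Class | Loss | Minimax rate |
|---|---|---|
| $\mathbb C_K$ | $L_R$ | $\psi_K$ |
| Gap vectors of width at most $K$ | $L_Q$ | $\psi_K$ |
| $\mathbb C_{\rm perm}$ | $L_R$ | $\psi_1$, which is of order $1/(np)$ for $d\ge n$ |
| $\mathbb C_{\rm perm}$, $M\ge3$ | $L_Q$ | $1/\sqrt{np}$ |

Informally, the iterated logarithm arises as follows. A test designed for one chain is applied to the items of all $K$ chains, so its signal-to-noise ratio must be of order $\log K$. Because of the thresholding in (2), that ratio grows exponentially with the number of items used to learn the weights.

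Let $R_l^\downarrow$ be the nonincreasing rearrangement of $R_l$. Call item $l$ *aligned* with the supplied order if $\|R_l-R_l^\downarrow\|\le\|R_l\|$. If the order is correct, every item is aligned.

**Theorem 3.** *With probability at least $1-3\delta$, Algorithm B has both of the following properties.*

(i) *Every aligned item with $p\|R_l\|^2\ge144\tau^*$ is labelled correctly.*

(ii) *If the instance is in $\mathbb C_1$ and all items are aligned, then*
$$L_R\le\frac C{np}\Big(1+\frac{\log^2(2nd/\delta)}{d}\Big).$$

For $d\ge n$ and $\delta=\exp(-\log^{1.5}(dn))$, as in [1], this gives $L_R\le C/(np)$. The error in the ordering may be a constant fraction of $\|R_l\|$, and the failure probability has no factor $M$.

**Theorem 4.** *Let $G$ be the $n\times d$ matrix with columns $g_{l\hat x_l}$. On every instance, Algorithm C satisfies $\mathbb E\|G\|_{\rm op}^2\le C(n+d)/p$. Consequently, for every penalty system of width at most $K$,*
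$$\mathbb EL_h\le CK\Big(1+\frac nd\Big)\frac{\log(enp)}{np}.$$
*The same bound holds with $K=1$ if one ordering of the workers makes every $h_{lm}$ nonincreasing.*

The last statement gives a repair of [1] for its own loss $L_Q$: impose worker monotonicity on all the gaps. The ordering need not be known.

## 4 Proofs

### 4.1 Proof of Theorem 1

In (a) and (b), each item receives answers from only two classes, which we call $\pm1$. For $\theta\in[-1,1]^n$, let $P_\theta$ be the law of independent responses $y_k\in\{0,\pm1\}$ with $\mathbb P(y_k=\pm1)=p(1\pm\theta_k)/2$. An item with label $x$ and margin $\theta\ge0$ has law $P_{x\theta}$. The density $f_\theta=dP_\theta/dP_0=\prod_k(1+\theta_ky_k)$ satisfies
$$\mathbb E_0f_\theta f_{\theta'}=\prod_k(1+p\theta_k\theta'_k)\le e^u,\qquad u:=p\langle\theta,\theta'\rangle.\tag{4}$$

Fix $\alpha=10^{-9}$. For $\sigma\in[1,\sqrt{np}]$, put $\beta=\alpha\sigma^2/n\le\alpha p$. Let $\Pi$ be the law of a vector with independent coordinates, each equal to $\sqrt{\beta/p}$ with probability $1/\sigma$ and to $0$ otherwise. For two such vectors $u=\beta j$, where $j$ is the size of their common support.

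**Lemma 1.** *Let $\theta\sim\Pi$, and let $\mathcal D$ be side information. Let $x$ be a uniform sign independent of $(\theta,\mathcal D)$, and given all of these let $y\sim P_{x\theta}$. Put $\Gamma=\mathbb E[e^u-1\mid\mathcal D]$, where $\theta,\theta'$ are independent draws from the posterior given $\mathcal D$. If $\mathbb E\min(1,\Gamma)\le1/16$, then every $\hat x(y,\mathcal D)$ satisfies*
$$\mathbb E\big[p\|\theta\|^2\mathbb 1\{\hat x\ne x\}\big]\ge\alpha\sigma/16 .$$

*Proof.* We may assume $\hat x\in\{\pm1\}$. Let $W=\mathbb 1\{p\|\theta\|^2\ge\alpha\sigma/2\}$. The support size of $\theta$ is binomial with mean $n/\sigma\ge1$, so its median is at least $\lfloor n/\sigma\rfloor\ge n/(2\sigma)$. Hence $\mathbb EW\ge1/2$.

Put $\phi=\mathbb E[W(f_\theta-f_{-\theta})/2\mid\mathcal D]$, a function of $y$. Then $\mathbb E[Wx\hat x\mid\mathcal D]=\mathbb E_0[\hat x\phi]$. By (4),
$$\mathbb E_0\phi^2=\tfrac12\,\mathbb E\Big[WW'\Big(\prod_k(1+p\theta_k\theta_k')-\prod_k(1-p\theta_k\theta_k')\Big)\Bigm|\mathcal D\Big]\le\Gamma,$$
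because the odd-degree terms of the first product sum to a number in $[0,e^u-1]$. Cauchy-Schwarz gives $\mathbb E[Wx\hat x]\le\mathbb E\sqrt{\min(1,\Gamma)}\le1/4$. Therefore $\mathbb E[W\mathbb 1\{\hat x\ne x\}]=\frac12\mathbb E[W(1-x\hat x)]\ge1/8$. ∎

**Lemma 2.** *Suppose that, given $\theta$, the side information has density $\Lambda_\theta$ with respect to a reference law with expectation $\mathbb E_0$. If $\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\le(e^4(1+u))^j$ for all $\theta,\theta'$ in the support of $\Pi$, then $\mathbb E\min(1,\Gamma)\le1/16$.*

*Proof.* Let $\Lambda=\mathbb E_\Pi\Lambda_\theta$ and $u_0=1/50$. Under the true law of $\mathcal D$, the event $\Lambda<1/50$ has probability at most $1/50$. The posterior has density $\Lambda_\theta/\Lambda$ with respect to $\Pi$. Hence
$$\mathbb E\min(1,\Gamma)\le\frac1{50}+(e^{u_0}-1)+50\,\mathbb E_{\Pi\otimes\Pi}\big[\mathbb 1\{u>u_0\}\,e^u\,\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\big].$$
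Under $\Pi\otimes\Pi$, the common support has size $j\ge1$ with probability at most $(en/(\sigma^2j))^j=(e\alpha/u)^j$. Also $e^u\le e^j$, and $(1+u)/u\le51$ for $u>u_0$. The last expectation is thus at most $\sum_{j\ge1}(51e^6\alpha)^j<10^{-4}$. ∎

A prior under which Lemma 1 applies to each item with probability at least $1/4$ has Bayes risk at least $c\sigma/(np)$ for $L_R$. We construct three such priors. In each, the signs $x_l$ are independent and uniform.

**The term $\log(eK)$.** Take $\sigma=\min\{\log(eK),\sqrt{np}\}$. Draw $K$ independent vectors from $\Pi$, and let each item choose its margin uniformly among them. For a fixed item, let $\mathcal D$ contain the $K$ vectors and all other items. Two posterior draws choose the same index with probability $1/K$. Since $e^\beta-1\le2\beta$,
$$\mathbb E\Gamma\le\frac{e^{2\alpha\sigma}-1}{K}+e^{2\alpha}-1\le\frac{(eK)^{2\alpha}-1}K+4\alpha\le10\alpha .$$
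So Lemma 1 applies.

**The term $\sqrt{nK\lambda/d}$.** We may assume this quantity is at least $1$, since otherwise the first term dominates. Let $\sigma$ be its minimum with $\sqrt{np}$. Choose uniformly $\lceil K/2\rceil$ disjoint groups of $q=\lfloor d/K\rfloor$ items. The items of a group share a margin drawn from $\Pi$, independently across groups. All other items have margin $0$. Each item belongs to a group with probability at least $1/4$.

Condition on item $l$ belonging to a given group, with margin $\theta$. Reveal the other groups completely, together with all labels except $x_l$. At least $Kq/2$ items lie outside the other groups. Apart from $l$, these items contain $q-1$ uniformly placed members of the group, who form a fraction at most $\rho=\min(1,2/K)$ of them. After multiplication by their labels, the responses have law $P_\theta$ for members and $P_0$ for non-members. The rest of the side information is independent of these responses and of $\theta$.

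Let $H$ be the overlap of two independent placements of the $q-1$ members. It is hypergeometric, so its moment generating function is at most that of the corresponding binomial [14, Theorem 4]. By (4) and $e^u-1\le ue^u$,
$$\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\le\mathbb Ee^{uH}\le(1+\rho(e^u-1))^q\le\exp\big(qu\min\{1,2e^u/K\}\big).$$
Here $qu=q\beta j\le\lambda j$. If $u\ge\frac12\log K$, then $\lambda\le1+\log(1+2u)\le2+\log(1+u)$. Otherwise $2\lambda e^u/K\le2\lambda/\sqrt K\le4$. In both cases the exponent is at most $j(4+\log(1+u))$, so Lemmas 2 and 1 apply.

The larger of these two lower bounds is at least $c\psi_K$. In both priors, every gap vector lies in one of the chains $0\le\theta\le\frac12\mathbf 1\le\frac12(\mathbf 1+\theta)$, where $\theta$ is one of the at most $K$ drawn vectors. When $K=1$ all margins are equal, so the instance is in $\mathbb C_{\rm perm}\cap\mathbb C_{\rm DS}$. This proves (a).

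**Part (b).** The first prior with $K=1$ gives $c/(np)$. If $nM/d\ge1$, take $\sigma=\min\{\sqrt{nM/d},\sqrt{np}\}$. Split the items as evenly as possible into $\lfloor M/2\rfloor$ fixed groups. Give each group its own pair of classes and its own margin from $\Pi$. This is a Dawid-Skene instance. Each item shares its group with at most $3d/M$ others. Revealing their labels gives $\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\le e^{3du/M}\le e^{3\alpha j}$, so Lemmas 2 and 1 apply.

**Part (c).** Put $\epsilon=\min\{1,32/\sqrt{np}\}$ and $\mu=1/384$. Independently for each item, choose $b$ uniformly from $\{1,2,3\}$, and let the true label be either of the other two classes. Make each worker an expert on this item independently with probability $\epsilon$. An expert answers $b$ with probability $(1-2\mu)/3$, and each of the other two classes with probability $(1+\mu)/3$. Other workers answer uniformly on $\{1,2,3\}$. All margins vanish, so the instance is in $\mathbb C_{\rm perm}$ for any prescribed orderings.

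An output outside $\{1,2,3\}$ is never better than one inside, so assume $\hat x_l\in\{1,2,3\}$. Given $b$, the responses are independent. Each has $\chi^2$-divergence $2p\epsilon^2\mu^2$ from the response of a non-expert. By Pinsker's inequality, their joint law is within total variation $\sqrt{np}\,\epsilon\mu\le1/12$ of a law that does not depend on $b$. Hence $\mathbb P(\hat x_l=b)\ge1/4$.

By Chebyshev's inequality, there are fewer than $n\epsilon/2$ experts with probability at most $4(1-\epsilon)/(n\epsilon)\le1/8$. Thus $\|g_{l\hat x_l}\|^2\ge\mu^2n\epsilon/2$ with probability at least $1/8$, and $\mathbb EL_Q\ge\mu^2\epsilon/16\ge c/\sqrt{np}$. ∎

The ties in (c) are inessential. Mixing a small mass on the true class into every response makes all margins equal and positive, and it changes the Bayes risk continuously.

### 4.2 Proof of Theorem 2

We use Bernstein's inequality in Hilbert space, which follows from [15, Theorem 3.4]. If independent centred vectors have norms at most $b$ and total second moment at most $V$, then their sum has norm at least $y$ with probability at most $2\exp(-y^2/(2V+2by))$. For fixed $w\in[0,1]^n$ we have $\mathbb E\|w^\top Z_l\|^2\le p\|w\|^2$, and therefore
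$$\mathbb P(\|w^\top Z_l\|\ge y)\le2\exp\Big(-\frac{y^2}{2p\|w\|^2+4y}\Big).\tag{5}$$
Neither bound involves $M$.

For the plurality vote, $p\|g_{l\hat x_l}\|^2\le p\|g_{l\hat x_l}\|_1\le\sqrt2\,\|\mathbf 1^\top Z_l\|$. The right side has expectation at most $\sqrt{2np}$. This proves the second claim, and also the first when $\psi_K=(np)^{-1/2}$.

**Step 1: the linear program.** Say that a test $(w,\tau)$ *covers* a vector $r$ if $p\langle w,r\rangle\ge\tau$. It then covers every $r'\ge r$. Call item $l$ *noisy* for the test if $\|w^\top Z_l\|\ge\tau/3$. Since $\sqrt2/3<1/2$, on an item that is not noisy the test keeps $x_l$ and rejects every $m$ whose gap $g_{lm}$ it covers.

Let $b_i$ be the largest number of noisy items for a test in $\mathcal T_i$, and let
$$U_i=\max_{T\in\mathcal T_i}\sum_{l,m}\hat z_{lm}\mathbb 1\{T\text{ covers }g_{lm}\}.$$

**Lemma 3.** *We have $\sum_i\omega_iU_i\le2\sum_i\omega_ib_i$. Suppose also that the tests in $\mathcal T_i$ have a common threshold $\tau_i$, and that each depends only on $\xi$ and on a prescribed set of at most $q_i$ items. Then, with $\kappa=1/60$,*
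$$\mathbb E\,e^{\kappa\tau_i(b_i-q_i)}\le|\mathcal T_i|\exp(2de^{-\kappa\tau_i}),\tag{6}$$
*where tests are counted with multiplicity.*

*Proof.* At the true labelling, the objective of (1) is at most $\sum_i\omega_ib_i$. The same is therefore true at $\hat z$. A covered pair is either rejected or belongs to a noisy item, and each item carries total mass $1$. This gives the first claim.

For one test, condition on $\xi$ and on the items that define it. By (5), the other items are noisy independently, each with probability at most $2e^{-2\kappa\tau_i}$. Their number $b'$ satisfies $\mathbb Ee^{\kappa\tau_ib'}\le(1+2e^{-\kappa\tau_i})^d$. Summing over the tests gives (6). ∎

By Jensen's inequality, $\mathbb E\,\omega_ib_i$ is at most the *cost*
$$\omega_i\Big(q_i+\frac{\log|\mathcal T_i|+2de^{-\kappa\tau_i}}{\kappa\tau_i}\Big).$$

**Step 2: the parameters.** At an active level,
$$t^2A^2nK\lambda/d\le s^2\le p^2D^2\le nt^{1/4}.$$
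So $d/K\ge t^{7/4}$, and hence $q\le2d/(Kt^{3/2})$. We also have $\eta\le1/8$ and
$$pn\eta^2=\frac{s^2}{64t^{1/4}},\qquad pq\eta^2\ge\frac{A^2\lambda t^{1/4}}{64},\qquad \log(e\tau)\le C\lambda t^{1/4},\qquad\frac\tau s\le\frac{120}A,\tag{7}$$
where $C$ does not depend on $A$. Fix $A$ so large that
$$16\tau\le s,\qquad \kappa s/32\ge t\log(eK),\qquad e^{-pq\eta^2/12}\le\frac1{64\tau}.\tag{8}$$

**Step 3: the total cost is at most $Cds_0$.** The flat test at level $t$ costs at most $Cds_0\,te^{-\kappa t^{1/4}}$.

The learned family has at most $(3ed/q)^q\le(3eKt^{3/2})^q\le e^{3q\kappa\tau}$ members. Its cost is at most
$$Ks\Big(4q+\frac{d}{Kt^2}\Big)\le9ds_0t^{-1/2}.$$

For a sparse test, $4w/B$ is a nonnegative integer vector. Its coordinate sum is at most its squared norm, which is at most
$$k_0=\frac{s}{2pB^2}=\frac{2^{23}\,nt^{1/4}\tau^2}{s^3}.$$
The logarithm of the number of such vectors is at most $k_0\log(e(1+n/k_0))$. Now $n/k_0\le s^3$, and $y^{-2}\log(ey)$ decreases on $[1,\infty)$. With (7), this bounds the logarithm by
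$$C\frac{nt^{1/4}}s\Big(\frac\tau s\Big)^2\log(es)\le C\frac{nt^{1/4}}{s}\log(e\tau)\le C\frac{n\lambda}{s_0\sqrt t}\le C\frac{ds_0}{K\sqrt t}.$$
By (8), $Ke^{-\kappa s/32}\le e^{-t}$. So the sparse family costs at most $Cds_0t^{-1/2}+Cde^{-t}$.

All three bounds are summable over $t=1,2,4,\dots$. Lemma 3 gives
$$\mathbb E\sum_i\omega_iU_i\le Cds_0.\tag{9}$$

**Step 4: the families contain useful tests.**

**Lemma 4.** *Fix an active level, a vector $r\ge0$ with $p\|r\|^2\ge s$, and a nonempty set $I$ of items. Suppose each $l\in I$ has a class $m_l$ with $g_{lm_l}\ge r$ and $\|g_{lm_l}\|_1\le D$. Then the probability that no sparse or learned test of this level covers $r$ is at most $2^{-\lfloor|I|/q\rfloor}$.*

*Proof.* Since $\|r\|_1\le D$, the coordinates below $4\eta$ contribute at most $4\eta pD=s/2$ to $p\|r\|^2$. So either the coordinates above $B$, or the coordinates in $[4\eta,B]$, contribute at least $s/4$.

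In the first case $B<1$. Each coordinate contributes at most $1\le s/4$, so some set of coordinates above $B$ contributes between $s/4$ and $s/2$. Put $w_k=(B/4)\lfloor r_k/B\rfloor$ on this set and $w_k=0$ elsewhere. On the set, $r_k/8\le w_k\le r_k/4$. Hence $p\|w\|^2\le s/32\le p\langle w,r\rangle$, and a sparse test covers $r$.

In the second case, fix $S\subset I$ of size $q$, and consider the learned test with
$$a_l=\xi_l(x_l)-\xi_l(m_l).$$
This choice depends on $\xi$, which is allowed because the family contains every $a$. Averaging over both $\xi$ and $Y$ gives $\mathbb E[a_l\xi_l(Y_{kl})]=p\,g_{lm_l}(k)$. Thus
$$\bar g:=\mathbb E\hat g=\frac1q\sum_{l\in S}g_{lm_l}\quad\text{satisfies}\quad\bar g\ge r,\qquad\|\bar g\|_1\le D .$$
For fixed $k$, the terms $a_l\xi_l(Y_{kl})$ are independent over $l$, are bounded by $2$, and have second moments at most $4p$. Put $\Delta=\hat g-\bar g$. The scalar Bernstein inequality gives
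$$\mathbb P(\pm\Delta_k\ge y)\le e^{-pqy^2/(8+2y)}\le e^{-pqy^2/12}\qquad(0\le y\le2).\tag{10}$$
We will not need independence across $k$.

If $r_k\in[4\eta,B]$ and $\Delta_k\ge-\eta$, then $v_k\ge r_k/2$. By (8) and (10), $\Delta_k<-\eta$ has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ such failures remove at most half of the contribution of these coordinates to $p\|r\|^2$. In that event
$$p\langle v,r\rangle\ge s/16 .\tag{11}$$

Next, $v_k\le\min(\bar g_k,B)+\min((\Delta_k-\eta)_+,1)$. By (10), the second term has second moment at most
$$\int_0^1 2y\,e^{-pq(\eta+y)^2/12}\,dy\le\frac{12}{pq}\,e^{-pq\eta^2/12}\le\frac{\eta^2}{64\tau},$$
where we used (8), which also implies $pq\eta^2\ge12$. By (7) and the definition of $B$,
$$\mathbb E\,p\|v\|^2\le2pBD+\frac{2pn\eta^2}{64\tau}\le\frac{s^2}{1024\tau}.$$
So $p\|v\|^2\le s^2/(256\tau)$ with probability at least $3/4$.

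With probability at least $1/2$, this bound and (11) both hold. Then $w=(16\tau/s)v$ lies in $[0,1]^n$ and satisfies $p\|w\|^2\le\tau\le p\langle w,r\rangle$, so it gives a test covering $r$. Finally, $I$ contains $\lfloor|I|/q\rfloor$ disjoint sets $S$, and their success events are independent. ∎

**Step 5: summing the errors.** We have
$$ndp\,\mathbb EL_h=\mathbb E\sum_{l,m}\hat z_{lm}\,p\|h_{lm}\|^2 .$$
Pairs with $p\|h_{lm}\|^2<s_0$ contribute at most $ds_0$. Every other pair has a level $t$ with $s\le p\|h_{lm}\|^2<2s$. Write $U_t^{\rm flat},U_t^{\rm sparse},U_t^{\rm learned}$ for the quantities $U_i$ at that level, with value $0$ for an absent family.

Pairs of level $t$ with $\|g_{lm}\|_1\ge D$ are covered by the flat test. Their total $\hat z$-mass is at most $U_t^{\rm flat}$.

If any other pair has level $t$, the level is active, since $s\le p\|h_{lm}\|^2\le p\|g_{lm}\|_1<pD$. Divide these pairs among the $K$ chains of $h$. For one nonempty part, let $r$ be its smallest vector $h_{lm}$ and let $I$ be the set of items occurring in it. Both are deterministic and satisfy the hypotheses of Lemma 4. A test covering $r$ covers the gap of every pair in the part. So the expected mass of the part is at most
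$$\mathbb EU_t^{\rm sparse}+\mathbb EU_t^{\rm learned}+|I|\,2^{-\lfloor|I|/q\rfloor},$$
and the last term is at most $q$. Therefore
$$ndp\,\mathbb EL_h\le ds_0+2\,\mathbb E\sum_i\omega_iU_i+2\sum_{t\text{ active}}Ksq\le Cds_0,$$
by (9) and $Ksq\le2ds_0t^{-1/2}$. This proves Theorem 2. ∎

### 4.3 Proof of Theorem 3

Let $r$ be the margin of an aligned item with $s\le p\|r\|^2<2s$, where $s\ge1$ is a power of two. Alignment means $\langle r,r^\downarrow\rangle\ge\|r\|^2/2$.

Define $v\in\mathcal V$ on the block $[2^i,2^{i+1})$ by rounding $r^\downarrow_{2^i}$ up to the nearest allowed value. Then $v\ge r^\downarrow$. Monotonicity gives $\sum_i2^i(r^\downarrow_{2^i})^2\le2\|r\|^2$, so
$$\|v\|^2\le8\|r\|^2+1/n\le9\|r\|^2 .$$
Hence $p\|v\|^2\le18s$ and $p\langle v,r\rangle\ge s/2$. The family indexed by $s$ thus contains a test covering $r$.

There are at most $1+\log_2n\le n$ families, and so at most $4n^3$ tests. By (5), with probability at least $1-\delta$ no item is noisy for any test with threshold at least $\tau^*$. On this event every true class survives those tests, so the final replacement creates no error. An aligned item with $p\|R_l\|^2\ge144\tau^*$ has $s/72\ge\tau^*$, so all its wrong classes are rejected. This proves (i).

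By (6) and Markov's inequality, with probability at least $1-\delta$ every family satisfies
$$\kappa s\,b_s/72\le\log(4n^3/\delta)+2de^{-\kappa s/72}.$$
Under the hypotheses of (ii), a test covering the smallest margin with $s\le p\|R_l\|^2<2s$ covers all such margins. Lemma 3 then gives
$$\sum_lp\|R_l\|^2(1-\hat z_{lx_l})\le d+2\sum_ssU_s\le d+4\sum_ssb_s\le C\big(d+\log^2(2nd/\delta)\big).\tag{12}$$

By (i), only items with $p\|R_l\|^2<b:=144\tau^*$ remain. Given $Y$, their contribution $\Sigma$ to $ndp\,L_R$ before the replacement is a sum of independent variables in $[0,b]$. Its mean $\bar\Sigma$ is bounded by (12), and $\mathbb E[e^{\Sigma/b}\mid Y]\le e^{2\bar\Sigma/b}$. So $\Sigma\le2\bar\Sigma+b\log(1/\delta)$ with probability at least $1-\delta$. This proves (ii). ∎

### 4.4 Proof of Theorem 4

We use two published results.

* **Regularised random graphs** [16, Theorem 2.1]. Let $A$ be the adjacency matrix of a graph on $N$ vertices with independent edges, and let $\bar d=N\max_{ij}\mathbb EA_{ij}$. The following holds with probability at least $1-N^{-2}$. For every set of at most $10N/\bar d$ vertices, deleting the incident edges leaves a matrix $A'$ with $\|A'-\mathbb EA\|_{\rm op}\le C(\sqrt{\bar d}+\sqrt{d'})$, where $d'$ is the largest remaining degree.
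* **Matrix Chernoff** [17, Theorem 5.1.1]. Independent positive semidefinite $n\times n$ matrices $H_l$ of norm at most $b$ satisfy $\mathbb E\|\sum_l H_l\|_{\rm op}\le(e-1)\|\sum_l\mathbb EH_l\|_{\rm op}+b\log n$.

**The noise.** Put $\tilde Z_l=\tilde X_l-pQ_l$ and $\nu^*=\|\sum_l\tilde Z_l\tilde Z_l^\top\|_{\rm op}$. Let $d'$ be the largest degree after the deletion. More than $1/p$ vertices had original degree at least $d'$, so
$$(d'-Np)_+^2/p\le\sum_v(\deg v-\mathbb E\deg v)^2 .$$
The right side has mean at most $N^2p$. Hence $\mathbb Ed'\le2Np$.

Take independent uniform $\xi_l\in\{\pm1\}^M$, and let $Z^\xi$ have columns $\tilde Z_l\xi_l$. Since $\mathbb E_\xi Z^\xi(Z^\xi)^\top=\sum_l\tilde Z_l\tilde Z_l^\top$, we have $\nu^*\le\mathbb E_\xi\|Z^\xi\|_{\rm op}^2$.

Given $\xi$, the answers hashed to $+1$ form a bipartite graph with independent edges of probability at most $p$. So do the answers hashed to $-1$. The matrix $Z^\xi$ is the difference of the off-diagonal blocks of the two corresponding matrices $A'-\mathbb EA$. We apply the first result to each, and use the trivial norm bound $N$ on its exceptional event. This gives $\mathbb E\nu^*\le CNp$.

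**The relaxation.** By (5), outside an event of probability at most $2de^{-\sqrt N/16}$ we have $\|\mathbf 1^\top Z_l\|<N^{3/4}/2$ for all $l$. Since $\|G\|_{\rm op}^2\le nd$, the exceptional event contributes at most $C$ to the expectation. Off this event, $x_l\in\mathcal M_l$, and every $m\in\mathcal M_l$ satisfies
$$\|g_{lm}\|^2\le\|g_{lm}\|_1\le2N^{3/4}/p .$$

The point $z_{lx_l}=1$, $V_{lx_l}=\tilde Z_l$, $W_{lx_l}=\tilde Z_l\tilde Z_l^\top$, with the variables of all other classes zero, is feasible with value $\nu^*$. So the returned point has $\nu\le\nu^*+1$.

Let $w\ge0$ be a unit vector. Constraint (3) with $m'=x_l$ gives
$$0\le pz_{lm}\langle w,g_{lm}\rangle\le\sqrt2\,\big(z_{lm}\|w^\top\tilde Z_l\|+\|w^\top V_{lm}\|\big).$$
For $z_{lm}>0$, square this, divide by $z_{lm}$, and use the Schur complement inequality $V_{lm}V_{lm}^\top/z_{lm}\preceq W_{lm}$. Summing over $l,m$ yields
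$$p^2\sum_{l,m}z_{lm}\langle w,g_{lm}\rangle^2\le4(\nu^*+\nu).$$
The matrix $\sum z_{lm}g_{lm}g_{lm}^\top$ has nonnegative entries, so its norm is attained at a nonnegative unit vector. Matrix Chernoff, applied to the independent draws of the labels, now gives
$$\mathbb E\|G\|_{\rm op}^2\le C\,\frac{\mathbb E\nu^*+1}{p^2}+\frac{2N^{3/4}\log n}{p}+C\le\frac{CN}p .$$

**The loss.** Let $H$ have columns $h_{l\hat x_l}$. Since $0\le H\le G$ entrywise, $\|H\|_{\rm op}\le\|G\|_{\rm op}$. If columns $h_1\ge h_2\ge\cdots$ of $H$ form a chain, then $i\|h_i\|^2\le\|H\|_{\rm op}^2$. Therefore
$$\sum_i\|h_i\|^2\le\sum_{i\le d}\min\{n,\|G\|_{\rm op}^2/i\}\le d/p+\|G\|_{\rm op}^2\log(enp).$$
Summing over the $K$ chains gives the bound on $\mathbb EL_h$. If instead the rows of $H$ form a chain, the same argument bounds $\|H\|_F^2$ by $\sum_{i\le n}\min\{d,\|G\|_{\rm op}^2/i\}$, which has the same upper bound. ∎

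## 5 Conclusion

We have found the minimax rate of multi-class crowd labelling with $K$ hidden difficulty orderings, for all $n,d,M$, $K\le d$ and $p\ge1/n$. In the model of [1] with $d\ge n$, the rate is $1/(np)$ for the margin loss. For the original loss it is $1/\sqrt{np}$ once there are three classes.

Three questions remain. We do not know whether $\psi_K$ can be attained in polynomial time when the worker ordering is unknown. Algorithm A takes $K$ as an input, and we have not studied adaptation to it. Finally, for the Dawid-Skene subclass our upper and lower bounds differ by a factor of at most $C\log(eM)$.
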